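\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rr}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[The Natural Greedy Algorithm and weak Hilbert spaces]{The Natural Greedy Algorithm,\\ Grothendieck numbers, and weak Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Natural Greedy Algorithm (NGA) of Dereventsov and Webster builds a reduced basis for a compact subset of a real Banach space. Their estimates of its error $\sigma_n$ by the Kolmogorov widths $d_n$ contain a basis constant and a Banach--Mazur distance. In the delayed estimate we replace both by the Grothendieck number of the space. Conversely, in every infinite-dimensional space, a positive power of these numbers is lost in the worst case by any method that takes its basis from the set. Consequently, for each $\alpha>0$, the NGA preserves the rate $O(n^{-\alpha})$ on all compact sets if and only if the space is a weak Hilbert space. In $L_p$ we determine the worst ratio $\sigma_n/d_n$ up to absolute constants: it is $(2\kappa_p)^n$, where $\kappa_p$ is Franchetti's constant. For $p\ne2$ and $\mu=|1/2-1/p|$ we also show that the NGA converges in $L_p$ if $d_n=o(n^{-\mu})$, and can fail to converge when $d_n=O(n^{-\mu}\log^5n)$.
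\end{abstract}

\maketitle

\section{Introduction}

A reduced basis method approximates a compact set $\F$ in a Banach space $\X$ by the span $V_n$ of $n$ of its elements, called snapshots. Its error $\sigma_n=\sup_{f\in\F}\dist(f,V_n)$ is judged against the Kolmogorov width $d_n$, the error of the best subspace of the same dimension. Greedy selection of snapshots preserves every polynomial rate of decay of $d_n$ in a Hilbert space~\cite{BCDDPW}, but it need not do so in other spaces~\cite{DPW,Wo}.

Outside Hilbert spaces the classical greedy selection requires solving many best approximation problems. Dereventsov and Webster~\cite{DW} avoid them in their Natural Greedy Algorithm (NGA), which uses linear projections built from norming functionals. In $L_\infty$ it includes the Empirical Interpolation Method (EIM). Their main results, for $\F$ in the unit ball, are a direct and a delayed estimate:
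\begin{align}
 \sigma_n&\le B^g_{n+1}\,\gamma_{2n+1}\,2^{n+1}d_n,\label{old_direct}\\
 \sigma_n&\le\sqrt2\,B^g_{n/2}\min_{0<m<n}\gamma_{n+m}\,d_m^{1-m/n}.\label{old_delayed}
\end{align}
Here $\gamma_n$ is the supremum of the Banach--Mazur distances from $n$-dimensional subspaces of $\X$ to $\ell_2^n$. The factor $B^g_n$ equals $\min\{R^n,C_g+1\}$, where $R>1$ comes from the modulus of smoothness and $C_g$ is the basis constant of the sequence that the algorithm produces.

The purpose of this paper is to find out which of these losses are real. We obtain three groups of results.

First, the factor $B^g_{n/2}\gamma_{n+m}$ in~\eqref{old_delayed} can be replaced, up to an absolute constant, by the Grothendieck number $\Gamma_n(\X)\le\gamma_n(\X)$. Moreover, for every $\alpha>0$,
\[
 d_n=O(n^{-\alpha})\quad\Longrightarrow\quad\sigma_n=O\big(\Gamma_n(\X)\,n^{-\alpha}\big).
\]
We prove a converse in every infinite-dimensional Banach space: in the worst case, even the best snapshots lose a positive power of the Grothendieck numbers. This identifies the spaces in which nothing is lost. For each fixed $\alpha>0$, the NGA preserves the rate $O(n^{-\alpha})$ on all compact sets exactly when $\X$ is a weak Hilbert space, and in any other space no method based on snapshots does so (Theorem~\ref{thm_char}).

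Second, we replace~\eqref{old_direct} by $\sigma_n\le2(2\kappa)^nd_n$, where $\kappa\le R$ is the largest norm of a single step of the algorithm. This is sharp up to an absolute constant in every $L_p$ (Theorem~\ref{thm_direct}).

Third, we locate the threshold for convergence in $L_p$, $p\ne2$, up to a power of a logarithm: it is $d_n\approx n^{-|1/2-1/p|}$ (Corollary~\ref{cor_rates} and Theorem~\ref{thm_Lp}). In particular, the NGA does not converge on every compact set. Such convergence is asserted in~\cite[Section~3.3]{DW} on the assumption that $C_g$ is always finite. Our example shows that it is not, so the factor $B_n^g$ can really be $R^n$.

Section~\ref{sec_oga} recalls what is known for the classical greedy algorithm. Section~\ref{sec_nga} contains the estimates for the NGA, and Section~\ref{sec_other} compares it with all other choices of snapshots. The proofs are collected in Appendix~\ref{sec_proofs}.

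\section{The Orthogonal Greedy Algorithm}\label{sec_oga}

All spaces are real, $B_\X$ is the closed unit ball of $\X$, and $L_p=L_p[0,1]$. For a nonempty compact set $\F\subset\X$ and $\alpha>0$ we write
\[
 d_n=d_n(\F)=\inf_{\dim W\le n}\ \sup_{f\in\F}\dist(f,W),
 \qquad
 [\F]_\alpha=\sup_{n\ge0}\,(n+1)^\alpha d_n(\F).
\]
Thus $d_0=\max_{f\in\F}\n f$.

The Orthogonal Greedy Algorithm (OGA) selects at each step an element of $\F$ farthest from the span of the elements already selected. Its error was first compared with the widths, in Hilbert spaces, in~\cite{BMPPT} and~\cite{BCDDPW}. DeVore, Petrova and Wojtaszczyk~\cite{DPW} brought determinants into the analysis and treated Banach spaces, and Wojtaszczyk~\cite{Wo} expressed the loss through Banach--Mazur distances. Combining this with Nguyen's refinement~\cite{Ng}, the conditions $d_n=O(n^{-\alpha})$ and $\gamma_n=O(n^\mu)$ with $\mu<\alpha$ give the error
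\begin{equation}\label{old_rate}
 O\big((\log n)^{\min\{\alpha,1/2\}}\,n^{\mu-\alpha}\big).
\end{equation}
The same rate is stated for the NGA in~\cite{DW}, by an argument that needs $C_g<\infty$. Li and Siegel~\cite{LS} estimate the error of the OGA by $\gamma_n$ and the entropy numbers of the convex hull of $\F$.

We use a different characteristic of the space, the Grothendieck numbers
\[
 \Gamma_n(\X)=\sup\Big\{\big|\det\big(\phi_i(x_j)\big)_{i,j=1}^n\big|^{1/n}:\ x_j\in B_\X,\ \phi_i\in B_{\X^*}\Big\}.
\]
Hadamard's inequality, applied in a best Euclidean norm on $\spn\{x_j\}$, gives $\Gamma_n\le\gamma_n$. In particular (see, e.g.,~\cite[Section~2]{Ng}),
\[
 \Gamma_n(\X)\le\sqrt n,\qquad\Gamma_n(L_p)\le n^{|1/2-1/p|}.
\]
These numbers were applied to the OGA by Nguyen~\cite[Theorem~3.4]{Ng}. His estimate concerns sets $\F\subset T(B_E)$ for a compact operator $T:E\to\X$. It involves the widths of $T$ and the product $\Gamma_n(E)\Gamma_n(\X)$.

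A Banach space $\X$ is a \emph{weak Hilbert space} if there are $\delta,C>0$ such that every finite-dimensional subspace $E$ contains a subspace of dimension at least $\delta\dim E$ that is $C$-isomorphic to a Euclidean space and $C$-complemented in $\X$. We only need Pisier's theorem (see~\cite{Pi1} and~\cite[Chapter~15]{Pi2}) that
\begin{equation}\label{weak_Hilbert}
 \X\text{ is a weak Hilbert space}\iff\sup_n\Gamma_n(\X)<\infty.
\end{equation}
The $2$-convexified Tsirelson space is a weak Hilbert space that is not isomorphic to a Hilbert space~\cite[Chapter~13]{Pi2}. In it $\Gamma_n$ is bounded while $\gamma_n\to\infty$.

\section{The Natural Greedy Algorithm}\label{sec_nga}

For a unit vector $g$, let $F_g$ denote a norming functional, so that $\n{F_g}=F_g(g)=1$.

\begin{definition}[Natural Greedy Algorithm~\cite{DW}]
Start with $\Rr_0=I$ and $V_0=\{0\}$. At step $n\ge0$ choose $f_n\in\F$ such that
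\[
 \n{\Rr_nf_n}=\tau_n:=\max_{f\in\F}\n{\Rr_nf}.
\]
Then set $g_n=\Rr_nf_n/\tau_n$, $V_{n+1}=\spn\{f_0,\dots,f_n\}$, and
\[
 \Rr_{n+1}f=\Rr_nf-F_{g_n}(\Rr_nf)\,g_n.
\]
\end{definition}

If $\tau_n=0$, the algorithm stops and we put $\sigma_k=\tau_k=0$ for $k\ge n$. A \emph{realization} is any admissible choice of the elements $f_n$ and the functionals $F_{g_n}$. Our upper estimates hold for every realization.

\subsection{The operators $\Rr_n$}
We use the following algebraic facts from~\cite[Section~3.1]{DW}:
\begin{equation}\label{algebra}
 f-\Rr_nf\in V_n,\qquad\Rr_n(V_n)=\{0\},\qquad F_{g_k}(g_n)=0\quad(k<n).
\end{equation}
The first of them gives $\sigma_n\le\sigma_k\le\tau_k$ for $k\le n$. The size of one step is measured by
\[
 \kappa(\X)=\sup\big\{\n{f-F_g(f)g}:\ \n f=\n g=1\big\}\le2,
\]
where all norming functionals are allowed. The constant $R$ of~\cite{DW} is an upper bound for $\kappa(\X)$. For $1<p<\infty$, with $1/p+1/p'=1$, put
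\[
 \kappa_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'},
\]
and let $\kappa_1=\kappa_\infty=2$. Franchetti~\cite{Fr} proved that $\kappa_p$ is the norm of $f\mapsto f-\int_0^1f$ on $L_p$.

\subsection{Convergence of the Natural Greedy Algorithm}
We begin with the direct comparison.

\begin{theorem}\label{thm_direct}
For every Banach space $\X$, compact set $\F\subset\X$ and $n\ge1$,
\[
 \sigma_n\le\tau_n\le(2^{n+1}-1)\,\kappa(\X)^n\,d_n.
\]
If $\X=L_p$ with $1\le p\le\infty$, then $\kappa(\X)=\kappa_p$ and
\[
 (2\kappa_p)^n\le\sup\frac{\tau_n}{d_n}\le2(2\kappa_p)^n,
 \qquad
 \frac14(2\kappa_p)^n\le\sup\frac{\sigma_n}{d_n}\le2(2\kappa_p)^n,
\]
where the suprema are over all compact sets with $d_n>0$ and all realizations.
\end{theorem}

The proof also shows that~\eqref{old_direct} holds with $\gamma_{2n+1}$ deleted. The base $2$ for $p=2$ is known from~\cite{BCDDPW}, and the base $4$ for $p=\infty$ is familiar from the EIM~\cite{MNPP} and from Gaussian elimination (see the introduction of~\cite{Gi}). Theorem~\ref{thm_direct} gives the base for all $p$. For example, it is about $2.19$ in $L_3$.

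Next comes the delayed comparison.

\begin{theorem}\label{thm_delayed}
For every Banach space $\X$, compact set $\F\subset\X$ and $n\ge1$,
\begin{align*}
 \sigma_n&\le3\,\Gamma_n(\X)\min_{0\le m<n}d_0^{m/n}d_m^{1-m/n},\\
 \sigma_n&\le2^8\,\Gamma_n(\X)\Big(\prod_{k=0}^{n-1}d_{\lfloor k/6\rfloor}\Big)^{1/n}.
\end{align*}
Both estimates remain true with $(\tau_0\cdots\tau_{n-1})^{1/n}$ in place of $\sigma_n$.
\end{theorem}

\begin{corollary}\label{cor_rates}
For every compact set $\F\subset\X$, $\alpha>0$ with $[\F]_\alpha<\infty$, and $n\ge1$,
\[
 \sigma_n\le2^8(6e)^\alpha\,[\F]_\alpha\,\Gamma_n(\X)\,n^{-\alpha}.
\]
In a weak Hilbert space, $\sigma_n\to0$ for every compact set. In $L_p$, $1\le p\le\infty$, one has $\sigma_n\to0$ whenever $d_n=o(n^{-|1/2-1/p|})$.
\end{corollary}

In particular,~\eqref{old_rate} holds for the NGA without the logarithm and without any assumption on $C_g$.

\subsection{Divergence in $L_p$}
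The exponent $|1/2-1/p|$ cannot be lowered on either side of $p=2$.

\begin{theorem}\label{thm_Lp}
Let $1\le p\le\infty$, $p\ne2$, and $\mu=|1/2-1/p|$. If $p=1$, use the norming functionals $F_g(f)=\int\operatorname{sgn}(g)f$, as in~\cite{DW}.
\begin{enumerate}
\item There is a compact set $\F\subset L_p$ with
\[
 d_n\le C_p\,(n+1)^{-\mu}\log^5(n+2)\qquad(n\ge0)
\]
on which every realization of the NGA has $\sigma_n\ge1$ for all $n$.
\item For every $\alpha\ge\mu$ and $n\ge1$ there are a finite set $\F\subset L_p$ with $[\F]_\alpha\le1$ and a realization of the NGA with
\[
 \sigma_n\ge c_p\,(n+1)^{\mu-\alpha}\log^{-5}(n+2).
\]
\end{enumerate}
Here $C_p,c_p>0$ depend only on $p$.
\end{theorem}

The obstruction is the failure of the approximation property. Indeed, $I-\Rr_n$ is a finite-rank operator with values in $\spn\F$ that approximates the identity on $\F$ within $\tau_n$. Our construction follows the trace method of Enflo~\cite{En}, Davie~\cite{Da} and, most closely, Szankowski~\cite{Sz}. To reach the full exponent $\mu$, also for $p<2$, we connect mutually unbiased bases by changing one tensor factor at a time, as in the fast Fourier transform.

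\subsection{Comments on the weak and orthogonal algorithms}\label{sec_weak}
Theorem~\ref{thm_delayed} and Corollary~\ref{cor_rates} hold, with an extra factor $1/t$, if the selection rule is relaxed to $\n{\Rr_nf_n}\ge t\tau_n$ with $0<t\le1$ and $g_n$ is the normalization of $\Rr_nf_n$. Their estimates of $\sigma_n$ also hold for the OGA. We indicate both changes in the proof.

\section{Other reduced basis methods}\label{sec_other}

\subsection{The Empirical Interpolation Method}
The EIM is a realization of the NGA in the uniform norm~\cite[Section~4.3]{DW}, so the upper estimates above apply to it. The general estimates of Maday, Mula and Turinici~\cite{MMT} and of Li~\cite{Li} contain the Lebesgue constants of the interpolation, and Li, Wang and Zhang~\cite{LWZ} modify the method in order to control these constants.

The work closest to Theorem~\ref{thm_delayed} is that of Gilles~\cite{Gi}. He obtains rates for pivoted Gaussian elimination from singular values or from smoothness, using the classical fact that the product of the pivots is a determinant~\cite{Wi}. Our proof starts from the same identity.

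\subsection{Arbitrary choices of snapshots}
No reduced basis method has an error smaller than
\[
 \bar d_n(\F)=\inf_{x_1,\dots,x_n\in\F}\ \sup_{f\in\F}\dist\big(f,\spn\{x_1,\dots,x_n\}\big).
\]
This width is studied in~\cite{BCDDPW,Wo} and, as the greedy Kolmogorov width, in~\cite{DPSW}. Theorem~4.6 of~\cite{DPSW} gives a set in $C[0,1]$ with $\bar d_n\ge c\sqrt n\,d_n$. The next theorem gives a lower estimate in an arbitrary space.

\begin{theorem}\label{thm_converse}
For every $\alpha>0$ there is $c_\alpha>0$ with the following property. For every infinite-dimensional Banach space $\X$ and every $N\ge1$ there are an integer $0\le n<N$ and a set $\F\subset\X$ of $n+1$ linearly independent vectors such that
\[
 [\F]_\alpha\le1
 \qquad\text{and}\qquad
 \bar d_n(\F)\ge c_\alpha\,\Gamma_N(\X)^{\alpha/(2\alpha+2)}\,(n+1)^{-\alpha}.
\]
\end{theorem}

Together with Corollary~\ref{cor_rates}, this leads to the characterization announced in the introduction.

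\begin{theorem}\label{thm_char}
Fix $\alpha>0$. The following properties of a Banach space $\X$ are equivalent.
\begin{enumerate}
\item $\X$ is a weak Hilbert space.
\item For every compact $\F\subset\X$ with $d_n=O(n^{-\alpha})$, every realization of the NGA has $\sigma_n=O(n^{-\alpha})$.
\item Every compact $\F\subset\X$ with $d_n=O(n^{-\alpha})$ has $\bar d_n=O(n^{-\alpha})$.
\end{enumerate}
\end{theorem}

By Section~\ref{sec_weak}, the OGA may replace the NGA in (2).

\subsection{Concluding remarks}
If any choice of snapshots preserves a given polynomial rate on all compact subsets of a space, then the NGA preserves all polynomial rates there. Two quantitative gaps remain. In a general space, Corollary~\ref{cor_rates} and Theorem~\ref{thm_converse} determine the loss only up to a power. In $L_p$, we do not know whether the logarithms in Theorem~\ref{thm_Lp} can be removed for every $p\ne2$.

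\appendix

\section{Proofs of main results}\label{sec_proofs}

\subsubsection*{Proof of Theorem~\ref{thm_direct}}
The upper estimate tests the algorithm on one approximate linear dependence. The example combines tensor powers with the triangular pattern used by Kahan~\cite{Ka} and in~\cite{BCDDPW}.

\begin{proof}
Assume $\tau_n>0$ and fix $\epsilon>0$. Choose $h_0,\dots,h_n$ in a common subspace of dimension at most $n$ with $\n{f_j-h_j}\le d_n+\epsilon$. There are scalars with $\sum_j|\beta_j|=1$ and $\sum_j\beta_jh_j=0$. Then $v=\sum_j\beta_jf_j$ has norm at most $d_n+\epsilon$.

Put $s_k=\sum_{j\ge k}|\beta_j|$. By~\eqref{algebra}, $\Rr_kv=\sum_{j\ge k}\beta_j\Rr_kf_j$, so the selection rule gives $|\beta_k|\tau_k\le\n{\Rr_kv}+s_{k+1}\tau_k$. Hence $s_k\le2s_{k+1}+\n{\Rr_kv}/\tau_k$, and iteration yields
\begin{equation}\label{direct_key}
 1\le\sum_{k=0}^n2^k\,\frac{\n{\Rr_kv}}{\tau_k}.
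\end{equation}
Since $\n{\Rr_kv}\le\kappa^k\n v$ and $\tau_n\le\kappa^{n-k}\tau_k$, the upper estimate follows as $\epsilon\to0$. Using instead $\sigma_n\le\tau_k$ and $\n{\Rr_kv}\le B^g_{n+1}\n v$ gives~\eqref{old_direct} without $\gamma_{2n+1}$.

\emph{The value of $\kappa(L_p)$.}
Let $1<p<\infty$ and $\n g=1$. Then $F_g(f)$ is the mean of $f/g$ for the probability measure $|g|^p\,dx$. Franchetti's inequality holds on any probability space, since it involves only the distribution of a function. Thus
\[
 \int_{g\ne0}|f-F_g(f)g|^p\le\kappa_p^p\int_{g\ne0}|f|^p.
\]
As $\kappa_p\ge1$, we get $\kappa(L_p)\le\kappa_p$. For $p=1,\infty$ this inequality is trivial.

Conversely, let $g=(g^1,g^2)$ be a unit vector of $\ell_p^2$ with norming functional $F=(F^1,F^2)$. Then
\[
 x-F(x)g=(g^2x^1-g^1x^2)\,(F^2,-F^1),
\]
so this operator has norm $\n F_p\n g_{p'}$. For $1<p<\infty$ take $g=(t^{1/p},(1-t)^{1/p})$, which gives the expression defining $\kappa_p$. For $p=1$ take $g=(t,1-t)$, and for $p=\infty$ take $g=(1,1-t)$, with $t\downarrow0$. In all cases we find unit vectors $g,x,u\in\ell_p^2$ with
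\[
 x=F(x)g+\lambda u,\qquad F(u)=0,
\]
where $\lambda>0$ is arbitrarily close to $\kappa_p$. Finite-dimensional $\ell_p$-spaces embed isometrically in $L_p$, and norming functionals extend by the Hahn--Banach theorem. So $\kappa(L_p)=\kappa_p$, and it suffices to construct the examples in such spaces.

\emph{The examples.}
In $(\ell_p^2)^{\otimes n}=\ell_p^{2^n}$ put
\[
 g_k=u^{\otimes k}\otimes g\otimes x^{\otimes(n-k-1)}\quad(0\le k<n),\qquad g_n=u^{\otimes n}.
\]
Use the tensor products of the norming functionals of the factors. Since $F(u)=0$, we have $F_{g_k}(g_j)=0$ for $k<j$. The operators defined by these vectors therefore satisfy $\Rr_j(\sum_ic_ig_i)=\sum_{i\ge j}c_ig_i$. Let $0<\epsilon<1/2$, $\theta=1-2\epsilon$, and
\[
 f_k=\epsilon^kg_k-\theta\sum_{j<k}\epsilon^jg_j,\qquad\F=\{f_0,\dots,f_n\}.
\]
We have $\Rr_jf_j=\epsilon^jg_j$, while $\n{\Rr_jf_k}\le\epsilon^j(\theta+\epsilon/(1-\epsilon))<\epsilon^j$ for $k>j$. So the NGA selects $f_0,\dots,f_n$ in this order, and $\tau_n=\epsilon^n$.

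By induction, $\epsilon^kg_k$ is a linear combination of $f_0,\dots,f_k$ whose coefficients add up to $(1+\theta)^k$. Expanding one tensor factor at a time gives
\[
 v:=(\epsilon/\lambda)^nx^{\otimes n}=\epsilon^ng_n+F(x)\sum_{k<n}(\epsilon/\lambda)^{n-k}\epsilon^kg_k.
\]
Hence $v=\sum_j\beta_jf_j$, where $\beta:=\sum_j\beta_j\to2^n$ as $\epsilon\to0$. The $n+1$ vectors $f_j-v/\beta$ are linearly dependent, so $d_n\le\n v/\beta$ for small $\epsilon$. Thus $\tau_n/d_n\ge\lambda^n\beta$, which is arbitrarily close to $(2\kappa_p)^n$.

Finally, add a vector $f_*$ of norm $\theta\epsilon^n$ supported on one new coordinate, on which all the functionals vanish. The first $n+1$ selections do not change. The enlarged set has $\sigma_{n+1}=\theta\epsilon^n$ and $d_{n+1}\le\n v/\beta$. Therefore $\sup\sigma_{n+1}/d_{n+1}\ge(2\kappa_p)^n\ge\frac14(2\kappa_p)^{n+1}$. The remaining case follows from $\sigma_1\ge d_1$.
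\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm_delayed} and Corollary~\ref{cor_rates}}
We estimate determinants by multilinearity, which avoids passing to a Euclidean norm. Approximation on dyadic scales is also used in~\cite{Ng}.

\begin{lemma}\label{lem_det}
Let $\F\subset\X$ be compact, $x_1,\dots,x_n\in\F$, and $\phi_1,\dots,\phi_n\in B_{\X^*}$. Then $\Delta=|\det(\phi_i(x_j))|^{1/n}$ is bounded by each of the right-hand sides in Theorem~\ref{thm_delayed}. If $[\F]_\alpha<\infty$, then also
\[
 \Delta\le2^8(6e)^\alpha[\F]_\alpha\,\Gamma_n(\X)\,n^{-\alpha}.
\]
\end{lemma}

\begin{proof}
The form $D(y_1,\dots,y_n)=\det(\phi_i(y_j))$ is multilinear, vanishes on linearly dependent vectors, and satisfies $|D|\le\Gamma_n^n\prod_j\n{y_j}$. Fix $\epsilon>0$.

Take a subspace of dimension at most $m$ that approximates $\F$ within $d_m+\epsilon$, and let $h_j$ be a best approximation to $x_j$ from it. Then $\n{h_j}\le2d_0$ and $\n{x_j-h_j}\le\delta:=\min\{d_0,d_m+\epsilon\}$. Expand $D$ using $x_j=h_j+(x_j-h_j)$. Terms containing more than $m$ of the $h_j$ vanish, so
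\[
 \Delta^n\le\Gamma_n^n\sum_{s=0}^m\binom ns(2d_0)^s\delta^{n-s}\le(3\Gamma_n)^nd_0^m\delta^{n-m}.
\]
This proves the first estimate.

For the second, let $2^J\le n<2^{J+1}$. For $0\le l\le J$ take a subspace $W_l$ of dimension at most $2^l-1$ and vectors $w_j^l\in W_l$ with
\[
 \|x_j-w_j^l\|\le\delta_l:=d_{2^l-1}+\epsilon.
\]
Put $h_j^l=w_j^{l+1}-w_j^l$ for $l<J$ and $h_j^J=x_j-w_j^J$. Then $x_j=\sum_lh_j^l$ and $\|h_j^l\|\le2\delta_l$. For each $l$, the vectors $h_1^l,\dots,h_n^l$ span a space of dimension at most $3\cdot2^l$. Hence in
\[
 D(x_1,\dots,x_n)=\sum_{\nu\in\{0,\dots,J\}^n}D(h_1^{\nu_1},\dots,h_n^{\nu_n})
\]
we may keep only those $\nu$ that take each value $l$ at most $3\cdot2^l$ times.

Such a $\nu$ has $\sum_j(J-\nu_j)\le3\sum_l2^l(J-l)\le6n$. Its weight $\prod_j2^{\nu_j-J-1}$ is thus at least $2^{-7n}$. The weights of all $\nu$ add up to less than $1$, so at most $2^{7n}$ terms remain.

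If the $(k+1)$-st smallest entry of a remaining $\nu$ equals $l$, then $k+1<6\cdot2^l$, and so $\delta_l\le d_{\lfloor k/6\rfloor}+\epsilon$. Each remaining term is therefore at most $(2\Gamma_n)^n\prod_{k<n}(d_{\lfloor k/6\rfloor}+\epsilon)$ in absolute value. This proves the second estimate. The last one follows from $\lfloor k/6\rfloor+1\ge(k+1)/6$ and $n!\ge(n/e)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_delayed} and Corollary~\ref{cor_rates}]
We may assume $\tau_{n-1}>0$. Since $f_j-\tau_jg_j\in V_j$, column operations and~\eqref{algebra} give
\[
 \det\big(F_{g_i}(f_j)\big)_{i,j=0}^{n-1}=\det\big(\tau_jF_{g_i}(g_j)\big)_{i,j=0}^{n-1}=\prod_{k<n}\tau_k\ge\sigma_n^n.
\]
Lemma~\ref{lem_det} now gives all the displayed estimates. If $d_n=o(n^{-\mu})$ with $\mu\ge0$, then the geometric mean in Theorem~\ref{thm_delayed} is $o(n^{-\mu})$, because the geometric means of a nonnegative null sequence tend to zero. This gives the two convergence statements, by~\eqref{weak_Hilbert} and the estimate of $\Gamma_n(L_p)$.

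For the weak selection rule, the determinant equals $\prod_{k<n}\n{\Rr_kf_k}\ge t^n\prod_{k<n}\tau_k$. For the OGA, use norm-one functionals $\phi_k$ that vanish on $V_k$ and satisfy $\phi_k(f_k)=\sigma_k$. The determinant is then $\prod_{k<n}\sigma_k$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm_Lp}}
We first construct a subspace on which every finite-rank operator is quantitatively far from the identity.

\begin{lemma}\label{lem_trace}
Let $1\le p\le\infty$ and $\mu=|1/2-1/p|$. There are subspaces $Y_0\subset Y_1\subset\cdots$ of $\ell_p$ with $\dim Y_l\le C(l+1)2^l$ such that every linear finite-rank map $P$ of $Y=\bigcup_lY_l$ into itself satisfies
\[
 1\le C\sum_{l=0}^\infty(l+1)^2\,2^{-\mu l}\,\big\|(I-P)|_{Y_l}\big\|.
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: a telescoping identity.}
Let $H_l=(\mathbb R^2)^{\otimes l}$ with its Euclidean structure, so $H_0=\mathbb R$, and let $H$ be the algebraic direct sum of the $H_l$. For $v\in\{\pm e_1,\pm e_2\}$ define $U_v:H_l\to H_{l+1}$ by $U_v\xi=\xi\otimes v$. For an index $a=(l,v)$ write $|a|=l$, $H_a=H_l$ and $\omega_a=2^{-l-2}$. Define $z_a:H_a\to H$ and $\psi_a:H\to H_a$ by
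\[
 z_a\xi=\xi-U_v\xi,\qquad\psi_ay=y_l+U_v^*y_{l+1}.
\]
We have $U_v^*U_v=I$, $\sum_vU_v=0$ and $\sum_vU_vU_v^*=2I$. Hence $\sum_{|a|=l}z_a\psi_ay=4y_l-2y_{l+1}$, and
\begin{equation}\label{telescope}
 \psi_az_a=0,\qquad\sum_a\omega_az_a\psi_ay=y_0\quad(y\in H).
\end{equation}
Write $b\sim a$ if $b\ne a$ and $|a|$, $|b|$ differ by at most $1$. Each index has at most $11$ neighbors. The map $S_{ba}=\psi_bz_a$ vanishes unless $b\sim a$. In that case it is $-U_v$, or some $U_w^*$, or the identity times a number in $[0,2]$.

\emph{Step 2: norms on $H_l$.}
The space $H_6=\mathbb R^{64}$ has $33$ mutually unbiased orthonormal bases~\cite{CCKS}, which means that vectors from different bases have inner product $\pm1/8$. Take $16$ of them and call them colors. Label them by the triples $(i,j,v)$ with $i,j\in\{0,1\}$ and $v\in\{\pm e_1,\pm e_2\}$. Give $a=(l,v)$ the two colors $c^i(a)=(i,\,l\bmod2,\,v)$, $i=0,1$. For each $a$ the sets
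\begin{equation}\label{colors}
 \{c^0(a)\}\cup\{c^1(b):b\sim a\}
 \qquad\text{and}\qquad
 \{c^1(a)\}\cup\{c^0(b):b\sim a\}
\end{equation}
are then disjoint.

A \emph{pattern} is a sequence $c=(c_1,c_2,\dots)$ of colors. With $q=\lfloor l/6\rfloor$, it defines an orthonormal basis of $H_l=H_6^{\otimes q}\otimes H_{l-6q}$, namely the tensor product of $c_1,\dots,c_q$ and the standard basis of the last factor. Let $|\cdot|_c$ be the $\ell_p$-norm of the coordinates in this basis. These norms have three properties.
\begin{enumerate}
\item[(a)] $|S_{ba}\xi|_c\le16|\xi|_c$.
\item[(b)] If $c$ and $c'$ differ in one entry, then $|\xi|_{c'}\le8|\xi|_c$.
\item[(c)] If $c$ and $c'$ differ in every entry, then every linear map $A:(H_l,|\cdot|_c)\to(H_l,|\cdot|_{c'})$ satisfies $|\tr A|\le C2^{(1-\mu)l}\n A$.
\end{enumerate}
For (a) and (b), the matrices of $U_v$, of $U_v^*$ and of the change of basis are block diagonal after reordering. Their blocks have at most $64$ rows and columns and Euclidean norm $1$, hence $\ell_p$-norm at most $8$.

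For (c), let $e$ and $e'$ run over the bases given by $c$ and $c'$. Then $|\langle e,e'\rangle|\le8^{-q}\le C2^{-l/2}$. If $p\ge2$, this gives $|e'|_c\le C2^{-\mu l}$, and we sum the bounds $|\langle Ae',e'\rangle|\le\n A|e'|_c$. If $p\le2$, the coordinates of $e$ in the second basis have $\ell_{p'}$-norm at most $C2^{-\mu l}$. H\"older's inequality then gives $|\langle Ae,e\rangle|\le C2^{-\mu l}\n A$, and we sum over $e$.

\emph{Step 3: the subspaces.}
For $b\sim a$ and $0\le s\le|a|+1$, let $c(b,a,s)$ be the pattern whose first $s$ entries are $c^1(b)$ and whose other entries are $c^0(a)$. We introduce the following \emph{sites}, each carrying a normed space:
\begin{itemize}
\item for each index $b$, a site $b$ carrying $H_b$, normed by the constant pattern $c^1(b)$;
\item for each $b\sim a$ and $0\le s\le|a|$, a site $(b,a,s)$ carrying $H_b$, normed by $c(b,a,s)$.
\end{itemize}
We use $(b,a,|a|+1)$ as another name for the site $b$. This is consistent, since the two patterns define the same norm on $H_b$. Let $Z$ consist of the finitely supported vectors in the $\ell_p$-sum over all sites. It embeds isometrically in $\ell_p$. Write $[\xi]_\zeta$ for the vector $\xi$ placed at the site $\zeta$.

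Let $\Psi_b:Z\to H_b$ add up the components at the site $b$ and at all sites $(b,a,s)$ with $s\le|a|$. Define $\iota:H\to Z$ by $\iota y=\sum_b[\psi_by]_b$, so that $\Psi_b\iota=\psi_b$. The map $\iota z_a:H_a\to Z$ is the sum of the following \emph{pieces of $a$}:
\begin{align*}
 G_a\xi&=\sum_{b\sim a}[S_{ba}\xi]_{(b,a,0)},\\
 G_{b,a,s}\xi&=[S_{ba}\xi]_{(b,a,s)}-[S_{ba}\xi]_{(b,a,s-1)}\qquad(b\sim a,\ 1\le s\le|a|+1).
\end{align*}
Let $Y_l$ be the span of the ranges of the pieces of all $a$ with $|a|\le l$. Each $a$ has at most $12(|a|+1)$ pieces, so $\dim Y_l\le C(l+1)2^l$.

Put $x_0=\iota(1)$, where $1\in H_0$, and $\Phi=\frac14\sum_{|a|=0}\Psi_a$. Since $1=\frac14\sum_{|a|=0}z_a1$, we have $x_0\in Y_0$. Also $\Phi(x_0)=1$, and $\n{x_0}$ and $\n\Phi$ are bounded by an absolute constant.

For every index $b'$ we have $\Psi_{b'}G_a=\psi_{b'}z_a$ and $\Psi_{b'}G_{b,a,s}=0$. So for each $x\in Y$ there is $y\in H$ with $\Psi_bx=\psi_by$ for all $b$, and then $\Phi(x)=y_0$. Applying $\iota$ to~\eqref{telescope} gives
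\begin{equation}\label{reproduce}
 \sum_a\omega_a\,\iota z_a\Psi_ax=\Phi(x)\,x_0\qquad(x\in Y),
\end{equation}
where only finitely many terms are nonzero.

\emph{Step 4: traces.}
If $P=\phi(\cdot)\,x$ with $x\in Y$, then $\tr(\Psi_aP\iota z_a)=\phi(\iota z_a\Psi_ax)$. By~\eqref{reproduce},
\[
 \sum_a\omega_a\tr(\Psi_aP\iota z_a)=\Phi(Px_0).
\]
By linearity this holds for every finite-rank $P:Y\to Y$. On the other hand, $\Psi_a\iota z_a=\psi_az_a=0$. With $T=I-P$ we obtain
\begin{equation}\label{trace_identity}
 1=\Phi(Tx_0)-\sum_a\omega_a\tr(\Psi_aT\iota z_a).
\end{equation}

Fix $a$ with $|a|=l$. The operator $\Psi_aT\iota z_a$ is a sum of at most $C(l+1)^2$ operators $QTG$, where $G$ is a piece of $a$ and $Q$ takes the component at the site $a$ or at a site $(a,b,s)$. By (a) and (b), $G$ has norm at most $C$ as a map $(H_l,|\cdot|_c)\to Y_l$. Here $c$ is the constant pattern $c^0(a)$ if $G=G_a$, and $c=c(b,a,s)$ if $G=G_{b,a,s}$. In both cases $c$ uses only the first set of colors in~\eqref{colors}. The map $Q$ has norm $1$ into $(H_l,|\cdot|_{c'})$, where $c'$ uses only the second set. Property (c) therefore gives
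\[
 \omega_a\,|\tr(\Psi_aT\iota z_a)|\le C(l+1)^22^{-\mu l}\,\|T|_{Y_l}\|.
\]
Since $|\Phi(Tx_0)|\le C\|T|_{Y_0}\|$, the lemma follows from~\eqref{trace_identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_Lp}]
Embed $\ell_p$ isometrically into the functions supported on $[0,1/2]$, and let $f_*$ be a unit vector supported on $(1/2,1]$. Put
\[
 w_l=A(l+1)^42^{-\mu l},\qquad K=\bigcup_{l\ge0}w_lB_{Y_l},\qquad\F=K\cup\{f_*\}.
\]
The set $\F$ is compact because $w_l\to0$. By Lemma~\ref{lem_trace} and $\sum_l(l+1)^{-2}<\infty$, we can fix $A$ so that
\begin{equation}\label{no_ap}
 \sup_{f\in K}\n{f-Pf}\ge2\qquad\text{for every finite-rank }P:Y\to Y.
\end{equation}
If $n>\dim Y_l$, then approximation by $Y_l+\mathbb Rf_*$ gives $d_n\le\sup_{j>l}w_j\le C_pw_l$. For large $n$ we can take $2^l$ of order $n/\log n$. This gives $d_n\le C_pn^{-\mu}\log^{4+\mu}n$, and hence the stated estimate of the widths.

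Every admissible norming functional of a unit vector $g\in Y$ vanishes on $f_*$. For $p=1$ this follows from our choice of functionals. For $p>1$ it follows from $1+tF_g(f_*)\le\n{g+tf_*}=1+o(|t|)$ as $t\to0$.

Suppose that $f_0,\dots,f_{n-1}\in K$. Then $\Rr_nf_*=f_*$ has norm $1$. Also $I-\Rr_n$ maps $Y$ into $V_n\subset Y$, so $\tau_n\ge2$ by~\eqref{no_ap}. Hence $f_n\in K$. By induction $V_n\subset Y$ for all $n$, and $\sigma_n\ge\dist(f_*,Y)=1$. This proves (1).

For (2), fix a realization on $\F$ and let $\F'=\{f_0,\dots,f_{n-1},f_*\}$. Its first $n$ steps are also admissible on $\F'$, where they give $\sigma_n=1$. We have $d_k(\F')\le d_k(\F)$ for all $k$ and $d_k(\F')=0$ for $k>n$. Since $\alpha\ge\mu$, it follows that $[\F']_\alpha\le C_p(n+1)^{\alpha-\mu}\log^5(n+2)$. Rescaling $\F'$ completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm_converse}}
We use Pisier's theorem on regular ellipsoids, with the exponent $3/4$. The covering estimate below is the standard consequence of his estimate for Gelfand numbers and Carl's inequality.

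\begin{lemma}[{\cite[Theorem~7.13 and Corollary~7.15]{Pi2}}]\label{lem_pisier}
There is an absolute constant $C_0$ such that every $N$-dimensional normed space $E$ has a Euclidean norm $|\cdot|$, with unit ball $D$, for which the following holds. For every integer $m\ge0$, with $r_m=C_0(N/(m+1))^{3/4}$, the width $d_m(D)$ in $E$ is at most $r_m$, and $B_E$ is covered by $2^m$ translates of $r_mD$.
\end{lemma}

We also use a standard observation. For each finite-dimensional $E\subset\X$ there is a closed subspace $\X_E$ of finite codimension such that
\begin{equation}\label{mazur}
 \n x\le2\n{x+y}\qquad(x\in E,\ y\in\X_E).
\end{equation}
One takes the common kernel of finitely many unit functionals that norm $E$ within a factor $2$.

For a set $\G$ of $k$ linearly independent vectors, put
\[
 \sep(\G)=\min_{x\in\G}\dist\big(x,\spn(\G\setminus\{x\})\big)=\bar d_{k-1}(\G).
\]

\begin{proof}[Proof of Theorem~\ref{thm_converse}]
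Let $L$ be the supremum of $k^\alpha\sep(\G)/[\G]_\alpha$ over all such sets $\G\subset\X$ with $1\le k\le N$. Then $1\le L\le N^\alpha$. By homogeneity it suffices to prove
\begin{equation}\label{goal}
 \Gamma_N(\X)\le C_\alpha L^{2+2/\alpha}.
\end{equation}
Since $d_j(\G)=0$ for $j\ge k$, we have $[\G]_\alpha\le m^\alpha d_0(\G)+k^\alpha d_m(\G)$. Hence
\begin{equation}\label{test}
 \sep(\G)\le L\big((m/k)^\alpha d_0(\G)+d_m(\G)\big)\qquad(1\le m\le k\le N).
\end{equation}

Fix an $N$-dimensional subspace $E\subset\X$ with the Euclidean norm of Lemma~\ref{lem_pisier}, and identify $E^*$ with $E$ through the inner product. Let $a_k$ and $b_k$ be the widths $d_k(B_{E^*})$ and $d_k(B_E)$, both computed \emph{in the Euclidean norm}. They vanish for $k\ge N$, and the case $m=0$ of the lemma gives $a_0,b_0\le C_0N^{3/4}$. We will bound both sequences by applying~\eqref{test} to two different sets.

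\emph{Step 1: separated vectors.}
Let $S\subset E$ be compact, with Euclidean widths $s_j$, and suppose that $k\ge1$ and $s_{3k}>0$. Let $Q$ be the orthogonal projection whose kernel is an optimal subspace for $s_k$. Then
\[
 |Qx|\le s_k\qquad(x\in S).
\]
Adding $\ker Q$ to an approximating subspace shows that the Euclidean width $d_{2k-1}(QS)$ is at least $s_{3k}$. Choose $2k$ vectors in $QS$ that span a parallelepiped of maximal volume. This volume is positive. By maximality, each chosen vector is a farthest point of $QS$ from the span of the others. Its Euclidean distance from that span is therefore at least $s_{3k}$.

\emph{Step 2: the dual ball.}
Let $1\le m\le k$ and $a_{3k}>0$. Apply Step~1 to $S=B_{E^*}$ and keep $k$ of the chosen vectors, $Q\phi_1,\dots,Q\phi_k$, with $\phi_i\in B_{E^*}$. Let $x_j$ be a Euclidean unit vector in their span that is orthogonal to $Q\phi_i$ for all $i\ne j$. Since $Qx_j=x_j$,
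\[
 \phi_i(x_j)=0\quad(i\ne j),\qquad|\phi_j(x_j)|\ge a_{3k},\qquad\n{x_j}=\sup_{\phi\in B_{E^*}}\langle Q\phi,x_j\rangle\le a_k.
\]
Thus $\G=\{x_1,\dots,x_k\}$ has $\sep(\G)\ge a_{3k}$ and $d_0(\G)\le a_k$. As $\G\subset D$, also $d_m(\G)\le r_m$. By~\eqref{test},
\begin{equation}\label{rec_a}
 a_{3k}\le CL\big((m/k)^\alpha a_k+(N/m)^{3/4}\big).
\end{equation}

\emph{Step 3: the ball of $E$.}
Let $1\le m\le k$ and $b_{3k}>0$, so that $m\le N$. Step~1 with $S=B_E$ gives a projection $Q$ and vectors $x_1,\dots,x_{2k}\in B_E$. We will separate $k$ of them in the norm of $\X$ by a perturbation of rank $m$. The perturbation comes from the usual covering argument for random sections of convex bodies.

Let $y_1,\dots,y_{2^m}$ be the centers of the covering in Lemma~\ref{lem_pisier}. Let $G:E\to\mathbb R^m$ have independent centered Gaussian entries of variance $1/m$ in orthonormal bases. We use the standard bounds
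\[
 \mathbb E\n G_{2\to2}\le\frac{\sqrt N+\sqrt m}{\sqrt m},\qquad\mathbb E|Gy|^2=|y|^2,\qquad\mathbb P\big(|Gy|<\eta|y|\big)\le(\sqrt e\,\eta)^m
\]
for $0<\eta<1$. By Markov's inequality and the union bound, the three conditions
\[
 \n G_{2\to2}\le8\sqrt{N/m},\qquad\sum_{j=1}^{2k}|GQx_j|^2\le8kb_k^2,\qquad|Qy_i|\le40|GQy_i|\ \text{ for all }i
\]
fail with probabilities at most $1/4$, $1/4$ and $(\sqrt e/20)^m<1/10$. Fix $G$ satisfying all three. After relabeling, the second condition gives $|GQx_j|\le3b_k$ for $j\le k$.

For $x\in B_E$ choose $i$ with $|x-y_i|\le r_m$. Then
\[
 |Qx|\le40|GQy_i|+r_m\le40|GQx|+\big(40\n G_{2\to2}+1\big)r_m.
\]
With $t=9C_0(N/m)^{5/4}$, homogeneity gives
\begin{equation}\label{embed}
 |Qx|\le40\big(|GQx|+t\n x\big)\qquad(x\in E).
\end{equation}

By Dvoretzky's theorem in the infinite-dimensional space $\X_E$, there is a linear map $J:\mathbb R^m\to\X_E$ with $|\xi|/2\le\n{J\xi}\le|\xi|$. By~\eqref{mazur}, $\n{J\xi}\le3\n{x+J\xi}$ for $x\in E$, and so $\n x+|\xi|\le8\n{x+J\xi}$. Define
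\[
 Tx=x+t^{-1}JGQx\qquad(x\in E).
\]
Then~\eqref{embed} gives $\n{Tx}\ge|Qx|/(320t)$. Hence $\G=\{Tx_1,\dots,Tx_k\}$ satisfies
\[
 \sep(\G)\ge\frac{b_{3k}}{320t},\qquad d_0(\G)\le1+\frac{3b_k}t,\qquad d_m(\G)\le1,
\]
where the last estimate uses the subspace $J\mathbb R^m$. By~\eqref{test},
\begin{equation}\label{rec_b}
 b_{3k}\le CL\big((m/k)^\alpha b_k+(N/m)^{5/4}\big).
\end{equation}
Both~\eqref{rec_a} and~\eqref{rec_b} are trivial when their left-hand sides vanish. So they hold for all $1\le m\le k$, with an absolute constant $C\ge\max\{1,C_0\}$.

\emph{Step 4: solving the recursions.}
Let $(s_k,\beta)$ stand for $(a_k,3/4)$ or $(b_k,5/4)$. Put
\[
 M=\max_{j\ge0}s_j\Big(\frac{j+1}N\Big)^\beta,
\]
and define $\delta\in(0,1)$ by $3^\beta CL\delta^\alpha=1/2$. Let $j$ attain the maximum and put $k=\lfloor j/3\rfloor$, so that $j+1\le3(k+1)$.

If $\delta k<1$, then $j+1\le6/\delta$, and $s_j\le C_0N^\beta$ gives $M\le C_0(6/\delta)^\beta$. Otherwise take $m=\lfloor\delta k\rfloor$. Then $1\le m\le k$ and $m\ge\delta(j+1)/12$, so
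\[
 s_j\le s_{3k}\le CL\Big(\delta^\alpha M\Big(\frac{3N}{j+1}\Big)^\beta+\Big(\frac{12N}{\delta(j+1)}\Big)^\beta\Big).
\]
This says that $M\le M/2+CL(12/\delta)^\beta$. In both cases $M\le C_\alpha L^{1+\beta/\alpha}$.

\emph{Step 5: determinants.}
Apply the last estimate of Lemma~\ref{lem_det} in the Euclidean space $(E,|\cdot|)$, where $\Gamma_N=1$. Use the exponent $\beta$ and orthonormal coordinate functionals. By Step~4, any $\phi_1,\dots,\phi_N\in B_{E^*}$ and $x_1,\dots,x_N\in B_E$ satisfy
\[
 |\det(\phi_1,\dots,\phi_N)|^{1/N}\le C_\alpha L^{1+3/(4\alpha)},\qquad
 |\det(x_1,\dots,x_N)|^{1/N}\le C_\alpha L^{1+5/(4\alpha)}.
\]
The product of these two determinants is $\det(\phi_i(x_j))$. Since $E$ was arbitrary,~\eqref{goal} follows.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm_char}}
It remains to combine the finite examples into one compact set.

\begin{proof}
Corollary~\ref{cor_rates} and~\eqref{weak_Hilbert} show that (1) implies (2), and (2) implies (3) because $\bar d_n\le\sigma_n$. Suppose that (1) fails, so that $\sup_n\Gamma_n(\X)=\infty$. Then $\X$ is infinite-dimensional.

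The Grothendieck numbers of every closed subspace $\X'$ of finite codimension $r$ are unbounded as well. Otherwise, let $P$ be a bounded projection onto $\X'$, and let $C\ge1$ bound $\n P$, $\n{I-P}$ and all $\Gamma_n(\X')$. Expand a determinant from the definition of $\Gamma_n(\X)$ using $x_j=Px_j+(I-P)x_j$. A nonzero term has at most $r$ columns of the second kind. Laplace expansion along these columns gives $\Gamma_n(\X)^n\le2^nn^rC^{2n}$, a contradiction.

We can therefore apply Theorem~\ref{thm_converse} inductively, starting from $\X_1=\X$. After rescaling, it gives a set $\G_i\subset\X_i$ of $k_i$ linearly independent vectors with
\[
 [\G_i]_\alpha\le2^{-\alpha i},\qquad k_i^\alpha\sep(\G_i)\ge i.
\]
Computing the widths in $\X$ instead of $\X_i$ can only decrease them. Put $E_i=\spn\G_i$ and $\X_{i+1}=\X_i\cap\X_{E_1+\dots+E_i}$. Note that $k_i\to\infty$, since $\sep(\G_i)\le d_0(\G_i)\le1$.

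The set $\F=\{0\}\cup\bigcup_i\G_i$ is compact. Allotting $\lfloor2^{-i}n\rfloor$ dimensions to $\G_i$ gives
\[
 d_n(\F)\le\sup_id_{\lfloor2^{-i}n\rfloor}(\G_i)\le n^{-\alpha}\qquad(n\ge1).
\]
By~\eqref{mazur}, the partial sums of a finite sum $x=\sum_jx_j$ with $x_j\in E_j$ have norm at most $2\n x$. Thus $\n{x_i}\le4\n x$ for each $i$. Any $k_i-1$ elements of $\F$ omit some element of $\G_i$, and that element is then at distance at least $\sep(\G_i)/4$ from their span. Hence $k_i^\alpha\,\bar d_{k_i-1}(\F)\ge i/4$ for all $i$, and (3) fails.
\end{proof}

\end{document}
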